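# Robust Learning of Multi-Index Models under Logconcave Distributions with Near-Optimal Accuracy Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diakonikolas, Kane, and Ma showed that multi-index models with sandwiching polynomials can be learned to error $(1+c)\mathrm{opt}+\epsilon$ under any logconcave marginal. Their running time is quasi-polynomial in $1/\epsilon$, and their sample bound is a polynomial in $1/\epsilon$ whose degree grows as $c\to0$. For all of these classes we achieve the same error in time $d^{O(1)}\epsilon^{-\rho}$, where $\rho$ **does not depend on $c$**.

For the standard examples, $\rho$ is optimal up to an arbitrarily small $\eta>0$. Functions of a constant number of halfspaces, including multiclass linear classifiers, are learned in time $d^{O(1)}\epsilon^{-1-\eta}$. Convex sets of intrinsic dimension $K$ are learned in time $d^{O(1)}\epsilon^{-(K+1)/2-\eta}$. Both exponents match noiseless sample lower bounds up to $\eta$. The main tool is a procedure that locates the singular part of a reweighted logconcave distribution in time an arbitrarily small power of the density ratio.

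## 1 Introduction

This work asks how the cost of learning a low-dimensional concept from high-dimensional, adversarially labeled data depends on the target accuracy.

**Multi-Index Models.** A *$K$-MIM* is a function $f(x)=g(Wx)$ on $\mathbb R^d$, where $W\in\mathbb R^{K\times d}$ has rank $K$. The learner sees i.i.d. pairs $(x,y)$, where $x$ has an unknown logconcave law and $y$ is arbitrary. It must return a hypothesis of error at most $(1+c)\mathrm{opt}+\epsilon$, where $\mathrm{opt}$ is the best error in the class.

A class of $\pm1$-valued $K$-MIMs has *sandwiching degree* $\ell(c)$ if, for every link $g$ and every logconcave law on $\mathbb R^K$, there are polynomials $p^l\le g\le p^u$ of degree $\ell(c)$ with $\mathbf E[p^u-p^l]\le c$.

**Prior Work.** Diakonikolas, Kane, and Ma [DKM26, Theorem 1.3] learn every such class with $\mathrm{poly}_\ell(d)\,\mathrm{poly}_{K,c}(1/\epsilon)$ samples and in time $\mathrm{poly}_\ell(d)\,2^{\mathrm{polylog}_{K,c}(1/\epsilon)}$. A follow-up [DIKM26] lowers the exponent of $d$ for marginals that are smooth relative to a Gaussian, but remains quasi-polynomial in $1/\epsilon$. It also proves a statistical query lower bound showing that the exponent of $d$ must grow as $c\to0$.

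For a single halfspace, Daniely [Dan15] gave a polynomial-time approximation scheme on the sphere. Zheng [Zhe26] achieved error $O(\mathrm{opt})+\epsilon$ in polynomial time under logconcave marginals. These results leave the following question.

> *Must the exponent of $1/\epsilon$ also grow as $c\to0$? Or can an efficient robust learner depend on $\epsilon$ essentially as the noiseless sample complexity does?*

### 1.1 Our Results

Our first result covers every class in [DKM26, Theorem 1.3], and uses sandwiching at only one accuracy.

**Theorem 1.1 (General MIMs).** Let $\mathcal H$ be a class of $K$-MIMs with $\ell(1/2)<\infty$. There is an exponent $\rho$, depending only on $K$ and $\ell(1/2)$, with the following property. For every fixed $c>0$, the class $\mathcal H$ can be learned under every logconcave marginal to error $(1+c)\mathrm{opt}+\epsilon$ with $d^{O(1)}\epsilon^{-\rho}$ samples and time.

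For concrete classes we determine the exponent. The next two theorems allow any fixed finite label set and any fixed $c,\eta>0$.

**Theorem 1.2 (Functions of Halfspaces).** For fixed $m$, functions of $m$ halfspaces can be learned under every logconcave marginal to error $(1+c)\mathrm{opt}+\epsilon$ in time $d^{O(1)}\epsilon^{-1-\eta}$. This includes multiclass linear classifiers with a fixed number of classes.

**Theorem 1.3 (Convex Sets and Polynomial Thresholds).** Fix $K$ and $m$. Consider functions of $m$ sets $\{x:W_ix\in G_i\}$, where each $G_i\subseteq\mathbb R^K$ is convex or is defined by a polynomial inequality of degree at most $m$. These can be learned under every logconcave marginal to error $(1+c)\mathrm{opt}+\epsilon$ in time $d^{O(1)}\epsilon^{-(K+1)/2-\eta}$.

The exponents $1$ and $(K+1)/2$ cannot be lowered for these two classes, even with clean labels and unlimited time (Proposition 8.3).

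| Class | Dependence of time on $\epsilon$ in [DKM26] | This work | Samples required |
|---|---|---|---|
| Sandwiching $K$-MIMs | $2^{\mathrm{polylog}(1/\epsilon)}$ | $\epsilon^{-\rho}$, with $\rho$ independent of $c$ | |
| Functions of halfspaces | $2^{\mathrm{polylog}(1/\epsilon)}$ | $\epsilon^{-1-\eta}$ | $\epsilon^{-1}$ |
| $K$-dimensional convex sets | $2^{\mathrm{polylog}(1/\epsilon)}$ | $\epsilon^{-(K+1)/2-\eta}$ | $\epsilon^{-(K+1)/2}$ |

**Discussion.** All three theorems extend to partial learning (Theorem 2.4). The exponent of $d$ is a constant depending on the class, on $c$, and on $\eta$. It comes from a compactness argument, so it is not explicit, and we do not claim that it matches the exponent in [DKM26]. We do not treat testable learning. The proofs use the slicing theorem [KL25] and the recent resolution of the Kannan–Lovász–Simonovits (KLS) conjecture [BKL26, SZ26, BK26].

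### 1.2 Technical Overview

We keep the outer structure of [DKM26]. Boosting reduces the problem to weak learning under a reweighting $\nu\le e^L\mu$ of the logconcave marginal $\mu$, where $e^L\approx1/\epsilon$. The weak learner recursively restricts to convex regions. In [DKM26], a region is split whenever some moment of $\nu$ differs slightly from that of $\mu$. Such a discrepancy is expensive to find, and the resulting split makes little progress.

**Peeling.** We split only when we find a polyhedron $R$ with $\nu(R)\gg\mu(R)^\theta$, where $\theta$ depends on the geometry of the class and not on $c$. We peel off $R$, and the remainder keeps its old reference distribution. The total cost is about $e^{L/(1-\theta)}$, provided that each region is processed in time $d^{O(1)}e^{\eta L}$.

**Kernels.** Within that budget, we either find a halfspace to peel or build a kernel that approximates every bounded Lipschitz MIM under $\nu$. Most directions need only polynomials of constant degree. The remaining $O(L^2)$ directions need degree a small multiple of $L$.

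**Flat Directions.** The kernel suffices unless $\nu$ has substantial mass very near the decision boundary. In that case we add Gaussian noise, $Y=X+\sigma Z$. On an event of constant probability, the posterior variance of $X$ in some relevant direction is then far below $\sigma^2$.

An entropy argument shows that this can occur in at most $\lambda L$ directions simultaneously, for an arbitrarily small constant $\lambda$. A semidefinite program locates these directions, and exhaustive search over them is affordable. Conditioning on the directions already found and repeating yields a polyhedron to peel.

### 1.3 Organization

Section 2 states the main theorem. Sections 3 and 4 give the boosting and peeling reductions. Section 5 constructs the kernel, and Section 6 finds flat directions. Section 7 completes the proof, and Section 8 derives the applications.

## 2 Setup and Statement of the Main Result

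**Notation.** We write $|x|$ for the Euclidean norm, $\|g\|_{\nu,p}$ for the $L^p(\nu)$ norm, and $\mathrm h$ for differential entropy. The closed $\delta$-neighborhood of $\Gamma$ is $\Gamma^\delta$. A *box* may have any orientation. The letter $C$ denotes absolute constants. We assume $d\ge\max(K,2)$. A logconcave law always has a density, and it is *normalized* if its mean has norm at most $1$ and its covariance lies between $I/2$ and $2I$.

**Definition 2.1 (Partial Learning [DKM26]).** Examples $(x,y)$ have $y\in\mathcal Y\cup\{\bot\}$, where $\mathcal Y$ is finite and $\bot$ means unlabeled. The *weight* is $\Pr[y\ne\bot]$. The error of $h$ is $\Pr[h(x)\ne y\mid y\ne\bot]$, and $\mathrm{opt}$ is its infimum over the class.

A set in $\mathbb R^n$ is *porous* if, for some $\kappa>0$, every ball of any radius $s$ contains a ball of radius $\kappa s$ that misses the set. It is *$\theta$-null* if it has countable covers by open boxes $R_i$ with $\sum_i\mathrm{vol}(R_i)^\theta$ arbitrarily small. In $\mathbb R^0$, only the empty set has either property.

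**Definition 2.2 (Thin Families).** Let $\theta\in(0,1)$. A family $\mathcal S$ of closed subsets of $\mathbb R^K$ is *$\theta$-thin* if the following hold.

1. It is invariant under invertible affine maps.
2. Every sequence in $\mathcal S$ has a subsequence $(\Gamma_n)$ for which some $\Gamma\in\mathcal S$ contains all limit points of all sequences $x_n\in\Gamma_n$.
3. For $\Gamma\in\mathcal S$ and $0\le j\le K$, the fiber $\Gamma_a=\{b\in\mathbb R^{K-j}:(a,b)\in\Gamma\}$ is porous for all $a\in\mathbb R^j$ outside a $\theta$-null set.

**Definition 2.3.** The class $\mathcal H(\mathcal S,m)$ consists of all functions of $m$ indicators $\mathbb 1\{W_ix\in G_i\}$. Here $W_i\in\mathbb R^{K\times d}$ has rank $K$, and $\partial G_i$ is contained in a member of $\mathcal S$.

**Theorem 2.4 (Main Result).** Fix a $\theta$-thin family $\mathcal S$, an integer $m$, a label set $\mathcal Y$, and $c,\eta\in(0,1)$. There is an algorithm that, given $\alpha$, $\epsilon$, and examples with a logconcave marginal and weight at least $\alpha$, uses
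$$d^{O(1)}(\alpha\epsilon)^{-1/(1-\theta)-\eta}$$
samples and time. With probability at least $99\%$, it returns a hypothesis of error at most $(1+c)\mathrm{opt}+\epsilon$, where $\mathrm{opt}$ refers to $\mathcal H(\mathcal S,m)$.

**Conventions.** Constants in $O(\cdot)$ may depend on all fixed parameters, but not on $d,L,\alpha,\epsilon$. We write $T_\eta$ for a bound of the form $d^{O(1)}e^{\eta L}$. In $T_{O(\eta)}$, the constant multiplying $\eta$ depends only on $K$ and $\theta$, so it can be removed by rescaling $\eta$. We assume that $L$ exceeds a large constant, which is harmless because $\nu\le e^L\mu$ persists when $L$ increases.

"With high probability" means that failure probability $\delta$ costs a factor $\mathrm{polylog}(1/\delta)$. All union bounds are over $d^{O(1)}e^{O(L)}$ events, so this cost is absorbed in $T_\eta$. Subroutines are stopped at their time bounds. We count real-arithmetic operations and describe convex programs as solved exactly; inverse-polynomial accuracy suffices.

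**Fact 2.5.** Let $\mu$ be logconcave on $\mathbb R^n$ with covariance $\Sigma$.

- **(a)** [LV07] Marginals, convex restrictions, and Gaussian convolutions of $\mu$ are logconcave. Its density is at most $C_n/\sqrt{\det\Sigma}$. An affine map that normalizes $\mu$ can be found with high probability from $\mathrm{poly}(n)$ samples.
- **(b)** (Borell; see [BGVV14].) For linear $g$ and $p\ge q\ge1$, $\|g\|_{\mu,p}\le C(p/q)\|g\|_{\mu,q}$.
- **(c)** (KLS; [BKL26, Theorem 1.1].) For locally Lipschitz $g\in L^2(\mu)$, $\mathrm{Var}_\mu g\le C\|\Sigma\|\,\mathbf E_\mu|\nabla g|^2$. By the Gromov–Milman argument [BGVV14], every $1$-Lipschitz $g$ then has $\|g-\mathbf E_\mu g\|_{\mu,p}\le Cp\|\Sigma\|^{1/2}$.
- **(d)** (Slicing; [KL25].) $\mathrm h(\mu)\ge\frac12\log\det\Sigma-Cn$.
- **(e)** [BL76, CE02] If the density of $\mu$ times $e^{|x|^2/2\sigma^2}$ is logconcave, then $\Sigma\preceq\sigma^2I$. Moreover, $W_2(\nu,\mu)^2\le2\sigma^2\mathrm{KL}(\nu\|\mu)$ for all $\nu$, where $W_2$ is the Wasserstein distance.

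By (c), if $\Sigma\preceq3I$, $\nu\le e^L\mu$, and $g$ is $1$-Lipschitz, then
$$\|g-\mathbf E_\mu g\|_{\nu,2L}\le CL.\tag{1}$$

## 3 Boosting in Few Rounds

The booster used in [DKM26] makes about $1/\epsilon$ calls to its weak learner, which we cannot afford. We use a multiclass logistic variant of the boosters of [Fel10, KK09]. Its stopping argument combines calibration and multiaccuracy as in [GHK+23], and its mixing step is that of [HW98].

**Definition 3.1.** A *$(\gamma,\beta)$-weak partial learner at level $L$* receives examples $(x,z)$ with a logconcave marginal, $z\in[-1,1]\cup\{\bot\}$, and weight at least $e^{-L}$. Suppose some $\{0,1\}$-valued $f\in\mathcal H(\mathcal S,m)$ has $\mathbf E[zf(x)\mid z\ne\bot]\ge\gamma$. Then, with high probability, the learner returns $g:\mathbb R^d\to[-1,1]$ with $\mathbf E[zg(x)\mid z\ne\bot]\ge\beta$.

**Theorem 3.2 (Boosting).** Let $\beta\le\gamma=c/(16|\mathcal Y|)$ and $e^{-L}\le\alpha\epsilon/4$. Suppose such a learner runs in time $T\ge e^L$ and its hypotheses can be evaluated in time $T'$. Then error $(1+c)\mathrm{opt}+\epsilon$ is achievable in time $TT'\,\mathrm{poly}(L/\beta)$.

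*Proof.* Put $\epsilon'=\alpha\epsilon$. Let $\mathbf E'$ denote expectation with the factor $\mathbb 1\{y\ne\bot\}$ inserted, and let $\mathrm{err}(h)=\mathbf E'\mathbb 1\{h(x)\ne y\}$. Fix $f$ in the class that minimizes $\mathrm{err}$ to within $\epsilon'/2$. It suffices to obtain $\mathrm{err}(h)\le\max\{\epsilon',(1+c)\mathrm{err}(f)\}$.

We maintain a probability vector $q(x)$ on $\mathcal Y$, initially uniform, and let $h(x)=\arg\max_jq_j(x)$. Write $e_j$ for the standard basis vectors. For $G:\mathbb R^d\to[-1,1]^{\mathcal Y}$, define
$$w=\mathbf E'[1-q_y],\qquad\Psi=\mathbf E'[-\log q_y],\qquad\mathrm{cor}(G)=\mathbf E'\langle e_y-q,G\rangle.$$

In each round we first estimate $w$. Either we certify $w\le\epsilon'/2$ and stop, since $\mathrm{err}(h)\le2w$, or we certify $w\ge\epsilon'/4$. In the second case we call the weak learner once for each $j\in\mathcal Y$. For this call, a labeled example stays labeled with probability $1-q_y$ and receives $z=(\mathbb 1\{y=j\}-q_j)/(1-q_y)\in[-1,1]$. Let $g_j$ be the output.

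The candidates are $\pm e_h$ and the functions $g_je_j$. Since $|\langle e_y-q,G\rangle|\le2(1-q_y)$, Bernstein's inequality applies with $\tilde O(1/(\beta^2\epsilon'))$ samples. We either find a candidate with $\mathrm{cor}(G)\ge\beta w/2$, or certify that all candidates have $\mathrm{cor}(G)<\beta w$ and stop.

*Correctness on stopping.* We have $|\mathrm{cor}(e_h)|\le cw/16$. The weak learning guarantee for the functions $\mathbb 1\{f=j\}$ gives $\mathrm{cor}(e_f)\le cw/16$. Also,
$$w\le\mathrm{err}(h)+\mathbf E'[1-q_h]=2\,\mathrm{err}(h)+\mathrm{cor}(e_h),$$
so $w\le4\,\mathrm{err}(h)$. Since $q_h\ge q_f$,
$$\mathrm{err}(h)-\mathrm{err}(f)\le\mathrm{cor}(e_f)-\mathrm{cor}(e_h)\le(c/2)\,\mathrm{err}(h).$$
Hence $\mathrm{err}(h)\le(1+c)\mathrm{err}(f)$.

*Progress.* If $G$ is found, multiply each $q_j$ by $e^{sG_j}$ with $s=\beta/16$, and renormalize. The change in $\Psi$ is
$$\mathbf E'\log\sum_jq_je^{s(G_j-G_y)}\le-s\,\mathrm{cor}(G)+4s^2w\le-\beta^2w/64.$$
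Then mix $q$ with the uniform vector, giving the latter weight $\lambda=\beta^2\epsilon'/1024$. This raises $\Psi$ by at most $2\lambda\le\beta^2w/128$. It also ensures $q_y\ge\lambda/|\mathcal Y|$, and so $w\le\Psi\le2w\log(|\mathcal Y|/\lambda)$.

Thus each round multiplies $\Psi$ by at most $1-\beta^2/(256\log(|\mathcal Y|/\lambda))$. Initially $\Psi\le\log|\mathcal Y|$, and $\Psi\ge\epsilon'/4$ whenever an update is made. So there are $\mathrm{poly}(L/\beta)$ rounds. ∎

## 4 Weak Partial Learning via Peeling

A *kernel* is a function $\langle\Phi(x),\Phi(x')\rangle$, where $\Phi$ takes values in the unit ball of a Hilbert space. We say $F$ has *norm at most $M$* if $F=\langle a,\Phi(\cdot)\rangle$ with $\|a\|\le M$.

**Definition 4.1.** A convex polyhedron $R$ is *$\eta$-heavy* for $(\mu,\nu)$ if $\nu(R)\ge\max\{e^{-\eta L},\,64\mu(R)^\theta\}$.

The following theorem, proved in Section 7, replaces the discrepancy finder of [DKM26].

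**Theorem 4.2 (Split or Approximate).** Fix $\gamma,\eta>0$. Given samples from a logconcave $\mu$ and from $\nu\le e^L\mu$, an algorithm running in time $T_\eta$ outputs a list of polyhedra with at most $2K$ facets and a kernel computable in time $T_\eta$. For each fixed $\{0,1\}$-valued $f\in\mathcal H(\mathcal S,m)$, with high probability one of the following holds.

1. The list contains an $\eta$-heavy polyhedron.
2. Some $F$ of norm at most $M=T_\eta$ satisfies $\mathbf E_\nu|F-f|\le\gamma$.

**Theorem 4.3 (Weak Partial Learner).** For fixed $\gamma,\eta\in(0,1)$, there is a $(\gamma,1/T_\eta)$-weak partial learner at level $L$ with running time $e^{L/(1-\theta)}T_\eta$. Its hypothesis can be evaluated in time $T_\eta$.

Let $\mu$ be the law of $x$, and let $\nu\le e^L\mu$ be its law given $z\ne\bot$. Put $\Lambda=16/\gamma^2$. A *node* is a pair $S\subseteq Q$ with $Q$ convex, and we write $a=\nu(S)$ and $b=\mu(Q)$.

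> **Algorithm 1 (Peeling).** Start from $(\mathbb R^d,\mathbb R^d)$. Process the nodes level by level, with fresh samples at each level.
>
> 1. Drop the node if $b^\theta>2\Lambda a$, and keep it if $b^\theta\le\Lambda a$. Either action is allowed in between. If it is dropped, set $g=0$ on $S$.
> 2. At a kept node, apply Theorem 4.2 to $\mu(\cdot\mid Q)$ and $\nu(\cdot\mid S)$, with parameters $2L$, $\gamma/4$, and $\eta/2$.
> 3. For each listed $R$, estimate $p=\nu(R\mid S)$ and $q=\mu(R\mid Q)$. Accept $R$ if it is heavy, and accept it only if $p\ge\max\{e^{-\eta L}/4,\,4q^\theta\}$.
> 4. If some $R$ is accepted, create the children $(S\cap R,Q\cap R)$ and $(S\setminus R,Q)$.
> 5. Otherwise the node is *final*. Let $\Phi_S$ be its feature map, and let $\hat v_S$ be an empirical estimate of $v_S=\mathbf E[z\Phi_S(x)\mid x\in S,z\ne\bot]$. Set $g=\langle\hat v_S,\Phi_S(\cdot)\rangle$ on $S$.

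*Proof of Theorem 4.3.* Put $\xi=(2\Lambda e^L)^{-1/(1-\theta)}$. Every node has $b\ge e^{-L}a$. A kept node also has $b\le b^\theta\le2\Lambda a$, and therefore
$$b\ge e^{-L}a\ge\xi,\qquad\nu(\cdot\mid S)\le2\Lambda e^L\mu(\cdot\mid Q)\le e^{2L}\mu(\cdot\mid Q).$$

Draw $T_{O(\eta)}/\xi$ examples per level. By Chernoff bounds, we can either certify $e^{-L}a<\xi$, which forces a drop, or estimate $a$ and $b$ to within $10\%$. This implements Step 1. Each kept node receives enough samples for the other steps. In particular, Step 3 needs only constant-factor estimates of probabilities that are $\Omega(e^{-\eta L/\theta})$.

*Running time.* A first child multiplies $b$ by at most $1/4$, and a second child multiplies $a$ by at most $1-e^{-\eta L}/4$. So the depth is $O(Le^{\eta L})$. The sets $S$ in one level are disjoint. Hence a level has at most $1/\xi$ kept nodes, and their values of $b$ sum to at most $2\Lambda$. It follows that routing an example to all kept nodes whose set $Q$ contains it takes expected time $T_{O(\eta)}$. The total time is $T_{O(\eta)}/\xi$.

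*Advantage.* As in [DKM26], we use a Hellinger-type potential. Ours is $\sum\sqrt{ab^\theta}$ over the current leaves. A split multiplies one term by
$$\sqrt{pq^\theta}+\sqrt{1-p}\le p/2+(1-p/2)=1,$$
so the potential stays at most $1$. A dropped node has $a\le\sqrt{ab^\theta/\Lambda}$. The dropped nodes therefore have total $\nu$-mass at most $\gamma/4$.

At each final node, the second alternative of Theorem 4.2 gives
$$\mathbf E[zf\mid x\in S,z\ne\bot]\le M\|v_S\|+\gamma/4.$$
Summing over final nodes gives $\sum a\|v_S\|\ge\gamma/(2M)$, and hence $\sum a\|v_S\|^2\ge\gamma^2/(4M^2)$. With $\mathrm{poly}(M)$ samples we have $\|\hat v_S-v_S\|\le\gamma^2/(8M^2)$. Then $|g|\le1$ and $\mathbf E[zg\mid z\ne\bot]\ge\gamma^2/(8M^2)$. Evaluating $g$ takes one walk down the tree and $\mathrm{poly}(M)$ kernel evaluations. Rescaling $\eta$ finishes the proof. ∎

## 5 Kernels for Reweighted Logconcave Distributions

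From now on, $\mu$ is normalized and $\nu\le e^L\mu$. Let $A=A(\theta)$ be the constant in Lemma 5.2 below, and put $A_1=3A^2+2$. We will reduce to the case
$$\mathbf E_\nu[XX^\top]\preceq A_1I.\tag{2}$$
We write $Y=X+\sigma Z$, where $Z$ is an independent standard Gaussian.

**Theorem 5.1 (Kernel Construction).** Fix $\sigma\in[0,1]$, $\gamma,\eta,\Lambda>0$, and an integer $K'$. Assume (2). In time $T_\eta$ we can output a list of halfspaces and a kernel computable in time $T_\eta$ such that, with probability at least $1/2$, one of the following holds.

1. The list contains an $\eta$-heavy halfspace.
2. For every $W\in\mathbb R^{K'\times d}$ with $\|W\|\le\Lambda$ and every $\Lambda$-Lipschitz $\phi:\mathbb R^{K'}\to[0,1]$, some $F$ of norm at most $T_\eta$ satisfies $\|F(Y)-\phi(WY)\|_4\le\gamma$ when $X\sim\nu$.

### 5.1 Technical Lemmas

The first lemma is a version of the tail split in [DKM26].

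**Lemma 5.2 (Tail Splits).** There is $A=A(\theta)\ge2$ with the following property. Suppose $2\le k\le L$, $u\ne0$, and $\|u\cdot X\|_{\nu,k}\ge A\|u\cdot X\|_{\mu,k}$. Put $p_k=\frac14(k/CL)^{2k}$ and draw $x'\sim\nu$. With probability at least $p_k$, one of the two halfspaces $H$ bounded by $\{x:u\cdot x=u\cdot x'\}$ has $\nu(H)\ge\max\{p_k,64\mu(H)^\theta\}$.

*Proof.* Scale so that $\|u\cdot X\|_{\mu,k}=1$. Some $t\ge A/2$ satisfies $\nu(|u\cdot X|>t)\ge t^{-2k}$. Otherwise, integrating the tail would give $\mathbf E_\nu|u\cdot X|^k\le(A/2)^k+1<A^k$.

Fact 2.5(b) and Markov's inequality give $\mu(|u\cdot X|>t)\le e^{-c'kt}$ for an absolute $c'>0$. For large $A$,
$$t^{-2k}\ge e^{-\theta c'kt/2}\ge256e^{-\theta c'kt}.$$
Since also $t^{-2k}\le e^{L-c'kt}$, we get $t\le2L/(c'k)$. One of the two tails has $\nu$-mass at least $t^{-2k}/2$. If $x'$ falls in the inner half of that tail, as measured by $\nu$, then the halfspace beyond $x'$ has the required properties. ∎

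The next lemma rests on a central limit theorem for inner products, which Jiang, Lee, and Vempala [JLV20] related to KLS. We prove the version we need using the Stein kernels of [CFP19].

**Lemma 5.3 (High Moment Tensors).** Fix $b\ge1$, and let $k$ be even and sufficiently large in terms of $b$. If $X$ is normalized logconcave in dimension $n\le bk^2$, then $\|\mathbf EX^{\otimes k}\|_F\le(Ck)^k$. The constant $C$ does not depend on $b$.

*Proof.* With $X'$ an independent copy, the claim is that $\|X\cdot X'\|_k\le Ck^2$. We may assume $X$ is isotropic: a linear map of norm $\sqrt2$ multiplies the tensor norm by at most $2^{k/2}$, and a mean of norm $1$ adds at most $Ck$ to $\|X\cdot X'\|_k$. Appending independent Gaussian coordinates only increases the tensor norm, so we may also take $n=\lceil bk^2\rceil$.

Let $s=X\cdot X'/\sqrt n$. By Fact 2.5(b), $\|s\|_p\le Cp^2$. By Fact 2.5(c), $|\mathbf E[X_ig]|\le C\|\nabla g\|_2$ for every polynomial $g$. The Riesz representation theorem gives a matrix field $\tau$ with $\mathbf E[Xg]=\mathbf E[\tau\nabla g]$ and $\mathbf E\|\tau\|_F^2\le Cn$. Taking $g$ linear shows that $\mathbf E\tau=I$. For a fixed even $q$,
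$$\mathbf Es^q=\frac{q-1}n\,\mathbf E\big[X'^\top\tau(X)X'\,s^{q-2}\big].$$

Fact 2.5(c), applied in $X'$, gives $\|X'^\top\tau X'-\mathrm{tr}\,\tau\|_2\le C\sqrt n$. Next let $g(X)=\mathbf E_{X'}s^{q-2}$. For $q\ge4$, isotropy of $X'$ gives $|\nabla g|^2\le(q^2/n)\,\mathbf E_{X'}s^{2q-6}$. Hence $\mathrm{Var}\,g=O_q(1/n)$, which also holds for $q=2$. Since $\mathbf E\,\mathrm{tr}\,\tau=n$ and $\|\mathrm{tr}\,\tau\|_2\le Cn$, we obtain
$$\mathbf Es^q=(q-1)\mathbf Es^{q-2}+O_q(n^{-1/2}).$$
Thus $\|s\|_q\le2\sqrt q$ when $n$ is large in terms of $q$.

Fix an even $q\ge b$, and put $N(x')=\|X\cdot x'\|_q$. This function is $Cq$-Lipschitz, and $\mathbf EN(X')\le2\sqrt{qn}\le3qk$. So $\|N(X')\|_k\le Cqk$ by Fact 2.5(c). Finally, Fact 2.5(b) gives $\|X\cdot X'\|_k\le C(k/q)\|N(X')\|_k\le Ck^2$. ∎

The following construction uses Taylor polynomials of geometrically growing degrees, an idea from [KKM13]. It needs moment bounds only in a window of degrees.

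**Lemma 5.4 (Approximating Exponentials).** Let $a\ge1$, $J=\lceil800a\rceil$, and $D\in\mathbb Z_+$. There is a polynomial $p(t)=\sum_lp_lt^l$ of degree less than $2^{J+1}D$ such that:

1. $\sum_l|p_l|\rho^l\le(e\max\{1,\rho/D\})^{2^{J+1}D}$ for every $\rho>0$.
2. If a real random variable $T$ has $\|T\|_k\le ak$ for all even $k\in[D,2^{J+4}D]$, then $\|p(T)-e^{iT}\|_8\le2^{-D}$.

*Proof.* Put $D_j=2^jD$ and $p(t)=\prod_{j=1}^J\sum_{l<D_j}(it/J)^l/l!$. Item 1 follows from $\sum_{l<n}\rho^l/l!\le(e\max\{1,\rho/n\})^n$.

For $S\subseteq[J]$, let $D_S=\sum_{j\in S}D_j$. Taylor's theorem gives
$$|p(t)-e^{it}|\le\sum_{S\ne\emptyset}\frac{|t/J|^{D_S}}{\prod_{j\in S}D_j!}.$$
Since $D_S\le2\max_{j\in S}D_j$, we have $\sum_{j\in S}D_j\log_2(D_S/D_j)\le D_S\sum_{l\ge0}(l+1)2^{-l}=4D_S$. Hence $\prod_{j\in S}D_j!\ge(D_S/16e)^{D_S}$. At $t=T$, the term indexed by $S$ therefore has $L^8$ norm at most $(128ea/J)^{D_S}\le2^{-D_S}$. The $D_S$ are distinct integers, each at least $2D$, and item 2 follows. ∎

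The last lemma repairs the low moments of $\nu$ by moving points. It uses sum-of-squares moment constraints in the style of [KSS18].

**Lemma 5.5 (Moment Repair).** Fix $k_*$, assume (2), and let $X\sim\nu$. In time $d^{O(1)}$ we can construct $d^{O(1)}$ maps $\mathbb R^d\to\mathbb R^d$, each computable in time $d^{O(1)}$. Let $\tilde Y$ be the image of $Y$ under a uniformly random one. With probability at least $0.9$ over the construction,
$$\mathbf E|Y-\tilde Y|=O(L),\qquad\|u\cdot\tilde Y\|_k\le Ck\quad\text{for all unit }u\text{ and all even }k\le k_*.$$

*Proof.* Let $\mu^\sigma$ and $\nu^\sigma$ be the laws of $Y$ under $\mu$ and $\nu$. For even $k\le k_*$, compute an empirical moment tensor $\hat M_k$ of $\mu^\sigma$. With probability $0.99$, all of these have Frobenius error at most $1$, and we condition on this.

Given points $y_1,\dots,y_n$, minimize $\frac1n\sum_i|y_i-z_i|$ subject to the following condition: for each even $k\le k_*$,
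$$\langle\hat M_k,u^{\otimes k}\rangle+2|u|^k-\frac1n\sum_i(u\cdot z_i)^k\quad\text{is a sum of squares in }u.$$
This program is convex. Indeed, a form is a sum of squares exactly when it is nonnegative under every linear functional $\tilde{\mathbf E}$ that is nonnegative on squares. For such a functional, $z\mapsto\tilde{\mathbf E}(u\cdot z)^k$ has a positive semidefinite Hessian. Semidefinite programming supplies a separation oracle. The point $z=0$ is feasible, and every feasible point has $\frac1n\sum_i(u\cdot z_i)^k\le(Ck)^k$ for unit $u$.

Let the $y_i$ be i.i.d. from $\nu^\sigma$. By (1) and Kantorovich duality, they can be coupled with i.i.d. points $y_i'\sim\mu^\sigma$ so that $\mathbf E|y_i-y_i'|\le CL$. The form $2|u|^k-\langle E,u^{\otimes k}\rangle$ is a sum of squares whenever $\|E\|_F\le2$. So for a suitable $n=d^{O(1)}$, the points $y_i'$ are feasible with probability at least $1-1/d$. On the complementary event, $z=0$ contributes $O(1)$ to the expected cost, by (2) and Cauchy–Schwarz. The expected optimum is thus $O(L)$.

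To define one map, store $y_1,\dots,y_{n-1}$ and a random permutation. On input $y_n$, solve the program on the permuted points and return $z_n$. By exchangeability, both desired bounds hold on average over the stored data. Feasibility gives $|z_n|^k\le n(Ck)^k$. Hence, with probability $0.99$, averaging over $d^{O(1)}$ independent maps brings each moment tensor within Frobenius distance $1$ of its expectation. Markov's inequality handles the displacement. ∎

### 5.2 Proof of Theorem 5.1

**Reduction to exponentials.** By (2), $WY$ lies in a cube of constant size except with arbitrarily small probability. Extend $\phi$ from that cube by reflection and periodicity, and take a Fejér mean. The result is a $[0,1]$-valued trigonometric polynomial whose frequencies and coefficient sum are bounded by constants.

So it suffices, for given constants $R\ge1$ and $\gamma_1\in(0,1)$, to approximate each $e^{i\xi\cdot Y}$ with $|\xi|\le R$ to error $C\gamma_1$ in $L^4$. We then take real parts.

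**Dimension reduction.** Apply Lemma 5.4 with $a=CR$ and $D=\lceil\log_2(1/\gamma_1)\rceil$, and apply Lemma 5.5 with the corresponding $k_*$. We obtain a polynomial $q$ of constant degree with
$$\|q(\xi'\cdot\tilde Y)-e^{i\xi'\cdot\tilde Y}\|_8\le\gamma_1\qquad\text{for all }|\xi'|\le R.$$

Let $\Delta$ equal $Y-\tilde Y$ when its norm is below a threshold $O(L)$, and $0$ otherwise. Choose the threshold so that truncation has probability at most $\gamma_1^4$. Estimate $\mathbf E\Delta\Delta^\top$ to operator-norm error $\gamma_1^4/R^2$. Let $V$ be the span of the empirical eigenvectors with eigenvalue at least $\gamma_1^4/R^2$. The trace is $O(L^2)$, so $\dim V=O(L^2)$.

Write $x_V$ for the projection of $x$ onto $V$, and put $\xi'=\xi-\xi_V$. Then $\mathbf E(\xi'\cdot\Delta)^2\le2\gamma_1^4$, so
$$\|e^{i\xi\cdot Y}-e^{i\xi\cdot Y_V}e^{i\xi'\cdot\tilde Y}\|_4\le C\gamma_1.\tag{3}$$
By (1), both $|X_V|$ and $|Y_V|$ have $L^{2L}$ norm $O(L)$ under $\nu$.

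Let $C_0\ge1$ be the constant of Lemma 5.3. Put $a=(2AC_0+1)R$, $J=\lceil800a\rceil$, and $D=\lceil\kappa L\rceil$. The small constant $\kappa$ is chosen last. We distinguish two cases according to the tensors $M_k=\mathbf E_\nu X_V^{\otimes k}$ for even $k\in[D,2^{J+4}D]$. The algorithm carries out the constructions for both cases and for every such $k$.

**Case 1: $\|M_k\|_F>(2AC_0k)^k$ for some such $k$.** Let $s(x')=\mathbf E_\nu(x'_V\cdot X)^k$ and $t(x')=\mathbf E_\mu(x'_V\cdot X)^k$. For $x'\sim\nu$, Lemma 5.3 and Cauchy–Schwarz give
$$\mathbf Et\le(C_0k)^k\|M_k\|_F\le(2A)^{-k}\|M_k\|_F^2=(2A)^{-k}\,\mathbf Es.$$
So the event $\{s>A^kt\}$ carries at least half of $\mathbf Es$. Also $\mathbf Es\ge k^{2k}$ and $\mathbf Es^2\le(\mathbf E_\nu|X_V|^{2k})^2\le O(L)^{4k}$. By Cauchy–Schwarz, the event has probability at least $\frac14(k/O(L))^{4k}$.

On this event, Lemma 5.2 applies with $u=x'_V$. For small $\kappa$, we have $\frac1{16}(k/O(L))^{6k}\ge e^{-\eta L}$ throughout the window. Thus $O(e^{\eta L})$ trials produce an $\eta$-heavy halfspace with probability $0.9$.

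**Case 2: no such $k$ exists.** Then $\|\xi\cdot Y_V\|_k\le ak$ throughout the window. Let $p$ be given by Lemma 5.4. By (3) and Hölder's inequality, $p(\xi\cdot Y_V)\,q(\xi'\cdot\tilde Y)$ is within $C\gamma_1$ of $e^{i\xi\cdot Y}$ in $L^4$.

Choose $\rho_1=O(L)$ and $\rho_2=O(\sqrt d)$ so that the event $\{|Y_V|\le\rho_1,\ |\tilde Y|\le\rho_2\}$ has probability at least $1-\gamma_1^4$. Setting the approximant to zero outside this event adds at most $\gamma_1$ to the error. On the event, use the feature vector with blocks
$$(Y_V/\rho_1)^{\otimes l}\otimes(\tilde Y/\rho_2)^{\otimes l'},\qquad l\le\deg p,\quad l'\le\deg q,$$
divided by the square root of the number of blocks. Outside the event, use the zero vector. By Lemma 5.4(1), the approximant is a linear functional of this vector with norm at most
$$d^{O(1)}\sqrt L\cdot O(1/\kappa)^{2^{J+2}\kappa L}.$$
Neither $J$ nor the constant in $O(1/\kappa)$ depends on $\kappa$, so this is at most $T_\eta$ for small $\kappa$.

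Finally, let $\Phi(Y)$ be the average of the feature vector over the maps of Lemma 5.5. By Jensen's inequality, the error does not increase. The kernel is computed from inner products of points in time $\mathrm{poly}(d,L)$. ∎

## 6 Finding Flat Directions

We now recover a direction $v$ in which the noise $v\cdot Z$ is nearly determined by $Y$ on some event. Such a direction is informally called *flat*. The required flatness $\zeta$ below depends neither on $\sigma$ nor on the probability $p$ of the event. This is essential in Section 7.

**Theorem 6.1 (Flat Direction Finder).** For all $\tau,\eta\in(0,1)$ there is $\zeta\in(0,1)$ such that, for all fixed $\sigma,p\in(0,1]$ and $t\in\mathbb R$, there are $\gamma>0$ and an algorithm with the following guarantee. The algorithm receives samples $X\sim\nu$, a bound $M=T_\eta$, and a kernel computable in time $T_\eta$. It runs in time $T_{O(\eta)}$. Suppose a unit vector $v$, a function $\phi:\mathbb R^d\to[0,1]$, and a function $F$ of norm at most $M$ satisfy
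$$\mathbf E\phi(Y)^2\ge p,\qquad\mathbf E[\phi(Y)^2(v\cdot Z-t)^2]\le\zeta\,\mathbf E\phi(Y)^2,\qquad\|F(Y)-\phi(Y)\|_4\le\gamma.$$
Then, with probability at least $1/2$, it outputs a list containing a vector within distance $\tau$ of $v$.

### 6.1 Few Directions Are Flat at Once

Let $\mu_y$ and $\nu_y$ be the laws of $X$ given $Y=y$ under $\mu$ and $\nu$. These are the measures of stochastic localization [Eld13]. Put $B(y)=\sigma^{-2}\mathrm{Cov}(\nu_y)$, which is the conditional covariance of $Z$. Let $B^*(y)$ be $B(y)$ with its eigenvalues capped at $1$.

**Lemma 6.2.** For every $\lambda\in(0,1)$ there is $c_0=c_0(\lambda)\in(0,1)$ such that, for all $\sigma\in(0,1]$ and all orthogonal projectors $P$ of rank $r\ge\lambda L$,
$$\Pr_{X\sim\nu}\big[\mathrm{tr}(PB^*(Y))\le c_0r\big]\le e^{-L}.$$

The proof uses a block-triangular coupling, in the spirit of the transport inequalities of [CE02, CG17].

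**Fact 6.3 ([McC97]).** Let $U,U'$ have densities on $\mathbb R^n$ with finite entropies and second moments. Couple them optimally for the quadratic cost, and let $\bar U=(U+U')/2$. Then $\mathrm h(\bar U)\ge(\mathrm h(U)+\mathrm h(U'))/2$. By monotonicity of the coupling, $U$ and $U'$ are $2$-Lipschitz functions of $\bar U$. In particular, $\mathrm h(\bar U)\ge\mathrm h(U)-n\log2$.

*Proof of Lemma 6.2.* Suppose the event has probability greater than $e^{-L}$. In this proof, $(Y,X)$ has its joint law under $\mu$, which is logconcave. Let $(Y',X')$ have the joint law under $\nu$, conditioned on the event. The second law has relative entropy at most $2L$ with respect to the first. The law of $X'$ given $Y'=y$ is still $\nu_y$.

**Step 1: nondegeneracy under $\mu$.** Put $B_\mu(y)=\sigma^{-2}\mathrm{Cov}(\mu_y)$, so $B_\mu\preceq I$ by Fact 2.5(e). The map $y\mapsto\mathbf E[X\mid Y=y]$ has Jacobian $B_\mu(y)$. For a unit vector $u$, the law of total variance and Fact 2.5(c) for $Y$ give
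$$\tfrac12\le\mathrm{Var}(u\cdot X)\le C\,\mathbf E|B_\mu u|^2+\sigma^2\,\mathbf E[u^\top B_\mu u]\le(C+1)\,\mathbf E[u^\top B_\mu u].$$
So $\mathbf EB_\mu\succeq c_1I$ for an absolute $c_1\in(0,1)$.

Let $E(y)$ be the span of the eigenvectors of $PB_\mu(y)P$ with eigenvalue at least $c_1/2$. Since $\mathrm{tr}(PB_\mu)\le\dim E+c_1r/2$, we get $\mathbf E\dim E(Y)\ge c_1r/2$.

**Step 2: transfer to $\nu$.** Couple the two pairs in three stages, using the coupling of Fact 6.3 at each stage.

1. Couple $Y$ with $Y'$.
2. Given these, couple the projections of $X\sim\mu_Y$ and $X'\sim\nu_{Y'}$ onto $E(Y)$.
3. Given all of these, couple the projections onto $E(Y)^\perp$.

Let $h_i$ and $h_i'$ be the expected entropies of the two laws coupled at stage $i$. Their sums are $\mathrm h(Y,X)$ and $\mathrm h(Y',X')$. These sums are finite, and each term is bounded above using second moments, so all terms are finite.

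Let $\bar U$ be the midpoint of the two pairs. At each stage the midpoint determines both endpoints. The chain rule and Fact 6.3 therefore give
$$\mathrm h(\bar U)\ge\tfrac12(h_1+h_1')+(h_2-r\log2)+\tfrac12(h_3+h_3').$$
Let $e^{-\psi}$ be the density of $(Y,X)$. Since $\psi$ is convex,
$$\mathrm h(\bar U)\le\mathbf E\psi(\bar U)\le\tfrac12\mathbf E\psi(Y,X)+\tfrac12\mathbf E\psi(Y',X')\le\tfrac12\sum_i(h_i+h_i')+L.$$
Together these give $h_2'\ge h_2-2r\log2-2L$.

Fact 2.5(d) gives $h_2\ge(\log\sigma)\,\mathbf E\dim E(Y)-Cr$. We bound $h_2'$ above by the entropy of a Gaussian with the same covariance. The terms in $\log\sigma$ cancel, leaving
$$\mathbf E\log\det\big(B(Y')|_{E(Y)}\big)\ge-Cr-4L.\tag{4}$$

**Step 3: large eigenvalues.** Put $\Theta=64/(c_1\lambda)$. Let $G(y)$ be the part of $B(y)$ with eigenvalues above $\Theta$. Apply Fact 2.5(e) to $\mu_y$ and project onto the range of $G(y)$. This gives
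$$\sqrt{\mathrm{tr}\,G}\le\sqrt{\mathrm{rank}\,G}+\sqrt{2\,\mathrm{KL}(\nu_y\|\mu_y)}.$$
As $\mathrm{rank}\,G\le\mathrm{tr}\,G/4$, we get $\mathrm{tr}\,G\le8\,\mathrm{KL}(\nu_y\|\mu_y)$. By the chain rule, $\mathbf E\,\mathrm{tr}\,G(Y')\le16L$. Hence $\mathbf E\,\mathrm{rank}\,G(Y')\le16L/\Theta\le c_1r/4$.

**Step 4: conclusion.** We have $B\preceq\Theta B^*+G$. The function $S\mapsto\log\det(I+S)$ is subadditive on positive semidefinite matrices and does not increase under restriction to a subspace. So for $s\in(0,1)$,
$$\log\det(B|_E)\le\log\det\big((sI+\Theta B^*+G)|_E\big)\le-(\dim E-\mathrm{rank}\,G)\log\tfrac1s+\tfrac\Theta s\mathrm{tr}(PB^*)+\mathrm{tr}\,G.$$
Set $c_0=s/\Theta$, take expectations, and compare with (4). Using $L\le r/\lambda$, we obtain $(c_1/4)\log(1/s)\le C+20/\lambda$. This is false when $s$ is small enough in terms of $\lambda$. ∎

### 6.2 Proof of Theorem 6.1

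We do not compute $B^*$. Instead we search for surrogate matrices that satisfy the same constraints. Because they are bounded in operator norm, $O(\log d)$ of them suffice to approximate any weighted average.

Put $r=\lceil\lambda L\rceil$. Choose $\lambda=\lambda(\tau,\eta)$ so that a lattice $\tau/2$-net of the unit ball of $\mathbb R^r$, which has $(C/\tau)^r$ points, has size $O(e^{\eta L})$. If $d\le r$, output such a net of the unit ball of $\mathbb R^d$. Otherwise take $c_0$ from Lemma 6.2 and set $\zeta=c_0\tau^2/2000$.

> **Algorithm 2 (Flat Directions).**
>
> 1. Draw $n=\mathrm{poly}(d,M)$ pairs $(Y_i,Z_i)$. Put $\bar Z_i=(Z_i,1)$ and $\Phi_i=\Phi(Y_i)$, in coordinates obtained from the Gram matrix.
> 2. Find matrices $0\preceq B_i\preceq I$ such that
> $$\frac1n\sum_i\Phi_i\Phi_i^\top\otimes\big((B_i\oplus0)-\bar Z_i\bar Z_i^\top\big)\preceq\frac\gamma{M^2}I.\tag{5}$$
> 3. Repeat the following for $N=\lceil nd/\zeta^2\rceil$ rounds, with $k=\lceil C\zeta^{-2}\log d\rceil$.
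>    - Draw $\lceil2(2/p)^k\log(100N)\rceil$ uniformly random $k$-tuples of indices.
>    - For each tuple, let $\hat B$ be the average of its matrices $B_i$. Let $P$ project onto the $r$ lowest eigenvectors of $\hat B$. Output a $\tau/2$-net of the unit ball of the range of $P$, and add the constraint
> $$\frac1n\sum_i\big(c_0r-\mathrm{tr}(PB_i)\big)_+\le\frac{pc_0r}4.\tag{6}$$
>    - Replace $(B_i)$ by its Euclidean projection onto the set defined by all constraints so far.

The constraints are semidefinite-representable, and $(2/p)^k=d^{O(1)}$. So the running time is $T_{O(\eta)}$.

**Feasibility.** We show that $B_i=B^*(Y_i)$ satisfies (5) and every possible constraint (6) with probability at least $0.9$. First, $B^*(Y_i)\oplus0\preceq\mathbf E[\bar Z_i\bar Z_i^\top\mid Y_i]$. With this conditional expectation in place of $B_i\oplus0$, the left side of (5) has mean zero and expected squared Frobenius norm $O(d^2/n)$. This gives (5).

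Second, the events $\{\mathrm{tr}(PB^*)\le c_0r\}$ are halfspaces in the space of matrices, a family of VC dimension at most $d^2+1$. By Lemma 6.2 and uniform convergence, each contains at most a $p/4$ fraction of the sample. This gives (6).

**Every feasible solution is flat along $v$.** Write $\hat{\mathbf E}$ for the sample average, $q=\mathbf E\phi^2$, and $w=v\cdot Z-t$. Test (5) on the tensor product of the coefficient vector of $F$ with $(v,-t)$. This gives
$$\hat{\mathbf E}[F^2v^\top B_iv]\le\hat{\mathbf E}[F^2w^2]+\gamma(1+t^2).$$
Since $0\le v^\top B_iv\le1$, it follows that
$$\hat{\mathbf E}[\phi^2v^\top B_iv]\le4\hat{\mathbf E}[\phi^2w^2]+\hat{\mathbf E}[(F-\phi)^2(4w^2+2)]+2\gamma(1+t^2).$$
The right side does not involve the $B_i$, and for small $\gamma$ its expectation is at most $5\zeta q$. With probability at least $0.8$, it is at most $50\zeta q$ and also $\hat{\mathbf E}\phi^2\ge q/2$.

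Define the probability vector $\omega_i\propto\phi(Y_i)^2$, and let $\bar B=\sum_i\omega_iB_i$. Then $\omega_i\le2/(pn)$, and every feasible solution has $v^\top\bar Bv\le100\zeta$.

**Some round succeeds.** By the matrix Hoeffding inequality [Tro12], a tuple drawn from $\omega$ has $\|\hat B-\bar B\|\le\zeta$ with probability at least $1/2$. A uniform tuple therefore does so with probability at least $(p/2)^k/2$. With probability $0.99$, every round draws such a tuple.

Each projection reduces the squared distance to $(B^*(Y_i))_i$ by at least the squared length of the move. The initial squared distance is at most $nd$. So in some round the move has length at most $\zeta$.

Consider the successful tuple in that round, with its matrices $\hat B$ and $P$. The next iterate satisfies (6), so its $\omega$-average $\bar B'$ has $\mathrm{tr}(P\bar B')\ge c_0r/2$. Hence $\mathrm{tr}(P\hat B)\ge(c_0/2-2\zeta)r\ge c_0r/4$. All eigenvalues of $\hat B$ outside the range of $P$ are therefore at least $c_0/4$. Since $v^\top\hat Bv\le101\zeta$,
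$$|v-Pv|^2\le404\zeta/c_0\le\tau^2/4.$$
The net thus contains a vector within $\tau$ of $v$. ∎

## 7 Proof of Theorem 2.4

It remains to prove Theorem 4.2. The missing step is to turn mass near the decision boundary into a heavy polyhedron.

**Theorem 7.1 (Heavy Boundaries).** Fix $\gamma,\eta>0$. There are $\delta>0$ and an algorithm with running time $T_\eta$ such that the following holds under (2). Suppose $\nu(WX\in\Gamma^\delta)\ge\gamma$ for some $\Gamma\in\mathcal S$ and some $W\in\mathbb R^{K\times d}$ with orthonormal rows. Then, with probability at least $1/2$, the algorithm lists an $\eta$-heavy polyhedron with at most $2K$ facets.

We first study measures with positive mass on $\Gamma$ itself, and then use compactness. The next lemma uses tangent measures [Pre87].

**Lemma 7.2 (Porous Sets Force Flatness).** Let $\pi$ be a probability measure on $\mathbb R^n$, $n\ge1$, with positive mass on a closed porous set $\Gamma$. For $X\sim\pi$, put $B_\sigma(y)=\sigma^{-2}\mathrm{Cov}(X\mid X+\sigma Z=y)$. Then
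$$\inf_{0<\sigma\le1,\ y}\lambda_{\min}(B_\sigma(y))=0.$$

*Proof.* Suppose $B_\sigma(y)\succeq\zeta I$ for all $\sigma\le1$ and $y$, with $\zeta>0$. By Besicovitch's differentiation theorem [Mat95], there is $x\in\Gamma$ whose balls $U_s$ of radius $s$ satisfy $\pi(U_s\setminus\Gamma)=o(\pi(U_s))$ and $\pi(U_s)=\Omega(s^n)$ as $s\to0$.

Put $N(s)=\int e^{-|x'-x|^2/2s^2}d\pi(x')$. Since $N(s)=\Omega(s^n)$, there are $s_i\to0$ with $N(2s_i)\le2^{n+1}N(s_i)$. Let $\pi_i$ be the image of $\pi/N(s_i)$ under $x'\mapsto(x'-x)/s_i$. Then
$$\int e^{-|u|^2/2}d\pi_i=1,\qquad\int e^{-|u|^2/8}d\pi_i\le2^{n+1}.$$
Along a subsequence, $\pi_i$ converges to a nonzero measure $\pi_\infty$ against every continuous function that is $o(e^{-|u|^2/8})$ at infinity. By porosity, the unit ball contains a ball of fixed radius whose $\pi_i$-mass is $o(1)$. So the support $F$ of $\pi_\infty$ is not all of $\mathbb R^n$.

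The covariance bound is scale-invariant and passes to the limit. It says that, for $\sigma\le1$, the function
$$y\mapsto-\sigma^2\log\int e^{-|u-y|^2/2\sigma^2}d\pi_\infty(u)$$
has Hessian at most $(1-\zeta)I$. As $\sigma\to0$, this function converges pointwise to $\mathrm{dist}(y,F)^2/2$. Thus $\mathrm{dist}(y,F)^2-(1-\zeta)|y|^2$ is concave. But on the segment from a point outside $F$ to a nearest point of $F$, its second derivative is $2\zeta>0$. This is a contradiction. ∎

Let $\mathcal P$ be the set of laws on $\mathbb R^K$ with $\mathbf E|x|^2\le KA_1$. It is a compact metrizable space in the weak topology. An *instance* is a triple $(\mu,\nu,W)$, in any dimension $d$, where $\mu$ is normalized, $\nu\le e^L\mu$ satisfies (2), and $W\in\mathbb R^{K\times d}$ has orthonormal rows. Let $\nu_W\in\mathcal P$ be the law of $WX$ under $\nu$. Algorithms are not given $W$.

**Definition 7.3.** A unit vector $v\in\mathbb R^K$ is *recoverable* for $\pi\in\mathcal P$ if, for all $\tau,\eta>0$, there are a neighborhood $\mathcal O$ of $\pi$ and an algorithm with time $T_\eta$ satisfying the following. On every instance with $\nu_W\in\mathcal O$, with probability at least $1/2$, it lists either an $\eta$-heavy halfspace or a vector within $\tau$ of $W^\top v$.

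Success probabilities can be amplified by merging the lists from independent runs.

We will use the following *stability property*. Let $v_1,\dots,v_j\in\mathbb R^K$ be orthonormal, and let $U$ have rows $u_i$ with $|u_i-W^\top v_i|\le\tau'$. As $\nu_W\to\pi$ and $\tau'\to0$, the law of $(UX,WX)$ under $\nu$ converges weakly to the law of $((v_i\cdot x)_i,x)$ under $\pi$. This holds along any sequence of instances, because (2) gives $\mathbf E|UX-(v_i\cdot WX)_i|^2\le KA_1\tau'^2$.

**Lemma 7.4 (Recovering One More Direction).** Let $v_1,\dots,v_j$ be orthonormal and recoverable for $\pi$, where $0\le j<K$. Use them as the first coordinate vectors of $\mathbb R^K=\mathbb R^j\times\mathbb R^{K-j}$. Let $\pi'$ be the first marginal of $\pi$, and let $\pi_a$ be the conditional law of the second component given the first. Suppose that, for a set of $a$ of positive $\pi'$-measure, $\pi_a$ has positive mass on a closed porous set. Then some unit vector orthogonal to $v_1,\dots,v_j$ is recoverable.

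*Proof.* Write $x=(x',x'')$. By differentiation of measures, we can choose such an $a$ for which the law of $x''$ given $|x'-a|<s$ converges weakly to $\pi_a$ as $s\to0$. When $j=0$, the conditioning is vacuous.

Apply Lemma 7.2 to $\pi_a$. Let $v$ be a limit point of unit eigenvectors whose eigenvalues tend to zero. We show that $v$ is recoverable.

Given $\tau$ and $\eta$, take $\zeta$ from Theorem 6.1 for precision $\tau/2$. Choose a unit vector $v'\in\mathbb R^{K-j}$ within $\tau/2$ of $v$, together with $\sigma$ and $y_0$, such that $v'^\top B_\sigma(y_0)v'<\zeta$ for $\pi_a$. Let $t$ be the posterior mean of $v'\cdot Z$ at $y_0$. By continuity, the posterior mean of $(v'\cdot Z-t)^2$ is below $\zeta$ near $y_0$. Take a nonzero Lipschitz function $\phi$ with values in $[0,1]$ supported there. Then the bounded continuous function
$$\psi(x)=\mathbf E_Z\big[\phi(x''+\sigma Z)^2\big((v'\cdot Z-t)^2-\zeta\big)\big]$$
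has negative mean when $x''\sim\pi_a$.

So for some small $s$ with $\pi'(|x'-a|=s)=0$, we have $\mathbf E_\pi[\mathbb 1\{|x'-a|<s\}\psi(x)]=-2p$ for some $p>0$. By stability, there are $\tau'>0$ and a neighborhood of $\pi$ in which
$$\mathbf E_\nu\big[\mathbb 1\{|UX-a|<s\}\,\psi(WX)\big]\le-p$$
whenever $U$ is $\tau'$-accurate.

Since $\psi\ge-1$, the event $\{|UX-a|<s\}$ has probability at least $p$. Let $\nu'$ be $\nu$ conditioned on it, so that $\nu'\le e^{2L}\mu$. Regard $\phi$ as a function on $\mathbb R^K$ and $v'$ as a vector in $\mathbb R^K$. The last display implies the first two hypotheses of Theorem 6.1 for $\nu'$, the vector $W^\top v'$, and the function $\phi(W\cdot)$.

The algorithm has three steps.

1. Run the algorithms for $v_1,\dots,v_j$ at precision $\tau'$, shrinking the neighborhood as they require.
2. Apply Theorem 5.1 to $\nu$ with accuracy $\gamma p^{1/4}$, where $\gamma$ comes from Theorem 6.1. This gives accuracy $\gamma$ under $\nu'$.
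3. For each $U$ formed from the lists in Step 1, apply Theorem 6.1 to the corresponding $\nu'$, with $2L$ in place of $L$. Use rejection sampling to draw from $\nu'$.

With constant probability, this lists either a heavy halfspace or a vector within $\tau/2$ of $W^\top v'$. The time is $T_{O(\eta)}$. Repetition and rescaling of $\eta$ complete the proof. ∎

*Proof of Theorem 7.1.* First fix $\pi\in\mathcal P$ and $\Gamma\in\mathcal S$ with $\pi(\Gamma)>0$. Take a maximal orthonormal family $v_1,\dots,v_j$ of recoverable vectors, and use the coordinates of Lemma 7.4. Let $N\subseteq\mathbb R^j$ be the set of $a$ for which $\Gamma_a$ is not porous. It is $\theta$-null by Definition 2.2.

We claim that $N$ has positive outer $\pi'$-measure. If $j=K$, then $N=\Gamma$ and the claim is immediate. If $j<K$ and $N$ were $\pi'$-null, then $\int\pi_a(\Gamma_a)\,d\pi'(a)>0$ and Lemma 7.4 would contradict maximality. In particular, $j\ge1$.

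Covering $N$ by boxes shows that $\pi'(R)/\mathrm{vol}(R)^\theta$ is unbounded over open boxes $R\subseteq\mathbb R^j$. For sufficiently accurate $U$, Fact 2.5(a) bounds the density of $UX$ under $\mu$ by a constant $C_K$. Choose $R$ with $\pi'(R)>128(C_K\mathrm{vol}\,R)^\theta$. By stability, if $\nu_W$ is near $\pi$ and $U$ is accurate enough, then
$$\nu(UX\in R)\ge\pi'(R)/2\ge64\,\mu(UX\in R)^\theta.$$
For large $L$, the set $\{x:Ux\in R\}$ is therefore $\eta$-heavy. We list this set for every $U$ formed from the recovered vectors, together with all listed halfspaces. Thus $\pi$ has an open neighborhood on which a single algorithm succeeds in time $T_\eta$.

Countably many such neighborhoods $\mathcal O_1,\mathcal O_2,\dots$ cover all laws in $\mathcal P$ that have positive mass on a member of $\mathcal S$. We claim that, for some $n$, the first $n$ of them contain every $\pi\in\mathcal P$ with $\pi(\Gamma^{1/n})\ge\gamma$ for some $\Gamma\in\mathcal S$.

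Otherwise, choose counterexamples $(\pi_n,\Gamma_n)$. Pass to a subsequence along which $\pi_n\to\pi$ and Definition 2.2(2) supplies a set $\Gamma$. A fixed ball has $\pi_n$-mass at least $1-\gamma/2$ for all $n$. For each $s>0$, its intersection with $\Gamma_n^{1/n}$ eventually lies in $\Gamma^s$. Hence $\pi(\Gamma^s)\ge\gamma/2$ for all $s$, and so $\pi(\Gamma)>0$. Then $\pi$ lies in some $\mathcal O_i$, and so does $\pi_n$ for large $n$. This is a contradiction.

Set $\delta=1/n$ and run the first $n$ algorithms. ∎

*Proof of Theorem 4.2.* Normalize $\mu$. By affine invariance, $f$ is still a function of indicators $\mathbb 1\{W_ix\in G_i\}$ with $\partial G_i\subseteq\Gamma_i\in\mathcal S$, and we may take each $W_i$ to have orthonormal rows. Let $\delta$ be given by Theorem 7.1 for the parameter $\gamma/(2m)$. We run the procedures for all three cases below.

1. *Condition (2) fails.* By (1), $\mathrm{poly}(d,L)$ samples estimate $\mathbf E_\nu XX^\top$ to operator-norm error $1$. The top empirical eigenvector $u$ then has $\mathbf E_\nu(u\cdot X)^2\ge3A^2\ge A^2\,\mathbf E_\mu(u\cdot X)^2$. Lemma 5.2 with $k=2$ gives a heavy halfspace in $\mathrm{poly}(L)$ trials.
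2. *Condition (2) holds, and $\nu(W_iX\in\Gamma_i^\delta)\ge\gamma/(2m)$ for some $i$.* Theorem 7.1 gives a heavy polyhedron.
3. *Neither case applies.* The function $(1-\mathrm{dist}(\cdot,G_i)/\delta)_+$ equals $\mathbb 1_{G_i}$ outside $\Gamma_i^\delta$. Substitute these functions into the multilinear extension of the function that combines the $m$ indicators. The result is an $O(1)$-Lipschitz, $[0,1]$-valued function of $(W_1x,\dots,W_mx)$. It agrees with $f$ except with $\nu$-probability at most $\gamma/2$. Apply Theorem 5.1 with $\sigma=0$ and accuracy $\gamma/2$.

In each case we succeed with constant probability. To amplify, repeat $N$ times, merge the lists, and average the kernels. Averaging multiplies the norm bound by $\sqrt N$. ∎

*Proof of Theorem 2.4.* Take $L=\log(4/(\alpha\epsilon))+O(1)$, and use the learner of Theorem 4.3 in Theorem 3.2. The total time is $e^{L/(1-\theta)}T_{O(\eta)}$. Rescale $\eta$. ∎

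## 8 Applications to Concrete Hypothesis Classes

Below we use the standard fact that every sequence of closed subsets of $\mathbb R^K$ has a subsequence that converges in the sense of Kuratowski.

### 8.1 General MIMs

Call a closed set $\Gamma\subseteq\mathbb R^K$ *$\kappa$-good*, for $\kappa\in(0,1)$, if every open parallelotope $E$ contains a translate of $\kappa E$ that misses $\Gamma$. The decision boundaries of the good MIMs of [DKM26, Section 7.2] have this property, after inscribing an ellipsoid in $E$. So the next lemma covers those classes as well.

**Lemma 8.1.** The $\kappa$-good sets form a $\theta$-thin family for some $\theta$ with $1/(1-\theta)<K(3/\kappa)^K\log(3/\kappa)$.

*Proof.* Affine invariance is immediate. A Kuratowski limit of $\kappa$-good sets is $\kappa$-good, because the open holes in a given $E$ converge along a subsequence to a hole of the limit.

For the third condition, put $b=\lfloor2/\kappa\rfloor+1$ and take $\theta>\theta_0=\log(b^K-1)/\log b^K$. Let $1\le j\le K$, and suppose that every open axis-parallel cube $Q'\subseteq\mathbb R^j$ contains a translate of $\kappa Q'$ that misses a set $N$. When a cube is divided into $b^j$ equal subcubes, one of them misses $N$. So the part of $N$ in a unit cube is covered by $(b^j-1)^n$ cubes of volume $b^{-jn}$, for every $n$. Hence $N$ is $\theta$-null. Taking $N=\Gamma$ handles $j=K$. The case $j=0$ holds because $\Gamma$ is porous.

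Now let $0<j<K$. For a rational open cube $Q''\subseteq\mathbb R^{K-j}$, let $N(Q'')$ be the set of $a$ for which $\Gamma_a$ meets every translate of $\kappa Q''$ inside $Q''$. A hole in $Q'\times Q''$ projects to a translate of $\kappa Q'$ that misses $N(Q'')$. So each $N(Q'')$ is $\theta$-null. Outside their countable union, $\Gamma_a$ is porous.

Finally, $1/(1-\theta_0)<b^K\log b^K$ and $b\le3/\kappa$, so any $\theta$ close enough to $\theta_0$ works. ∎

*Proof of Theorem 1.1.* Let $g$ be a link function and let $E$ be a parallelotope. Take sandwiching polynomials of degree $\ell=\ell(1/2)$ for the uniform law on $E$, and change coordinates so that $E$ is the unit cube. Both polynomials have $L^1$ norm at most $3/2$. By equivalence of norms, their gradients on the cube are bounded in terms of $K$ and $\ell$.

At some point of the cube, $p^u-p^l\le1/2$. On an open subcube of side $\kappa=\kappa(K,\ell)$ containing that point, $\sup p^u-\inf p^l<2$. So $g$ is constant on this subcube, and the boundary of $\{g=1\}$ is $\kappa$-good. Lemma 8.1 and Theorem 2.4 with $m=1$ give the result, with $\rho=K(3/\kappa)^K\log(3/\kappa)$. ∎

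### 8.2 Halfspaces, Convex Sets, and Polynomial Thresholds

**Lemma 8.2.** Let $\mathcal S$ consist of the boundaries of closed convex sets in $\mathbb R^K$ and the zero sets of nonzero polynomials of degree at most $m$. Then $\mathcal S$ is $\theta$-thin for every $\theta\in(\frac{K-1}{K+1},1)$.

*Proof.* Affine invariance is clear. For the second condition, pass to a subsequence of one type. For polynomials, take a limit of the normalized coefficient vectors. For convex sets, take a Kuratowski limit. A limit of boundary points inherits a supporting hyperplane, so it is a boundary point of the limit set.

Both types of set are porous in every positive dimension. For a convex set, use the far side of a supporting hyperplane. For a polynomial, use a neighborhood of a point where its modulus is largest on the given ball, together with equivalence of norms.

Now consider fibers over $\mathbb R^j$ with $j\ge1$. For a convex set, $\Gamma_a$ is contained in the boundary of a convex section unless $a$ lies on the boundary of the projected set. For a polynomial $p$, the fiber is the zero set of a nonzero polynomial unless $p(a,\cdot)\equiv0$. The latter forces $a$ into the zero set of a nonzero coefficient polynomial. So it remains to show that both types of set in $\mathbb R^j$ are $\theta$-null.

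It suffices to split such a set into countably many pieces, each covered by $O(t^{-(j-1)/2})$ boxes of volume $O(t^{(j+1)/2})$ as $t\to0$. The zero set of $p$ lies in the union of the smooth hypersurfaces $\{q=0,\nabla q\ne0\}$, where $q$ ranges over the partial derivatives of $p$ of all orders, including order zero. On a compact piece of such a surface, use tangent boxes of width $O(\sqrt t)$ and thickness $O(t)$.

For a convex set we follow Dudley [Dud74]. Consider boundary points $x$ in a bounded region, with outer unit normals $n$. The points $x+n$ lie on a bounded part of a convex surface, so they can be divided into $O(t^{-(j-1)/2})$ groups of diameter $\sqrt t$. Since $(x-x')\cdot(n-n')\ge0$, within a group both $|x-x'|$ and $|n-n'|$ are at most $\sqrt t$. Also $n\cdot(x'-x)\le0\le n'\cdot(x'-x)$, so $|n\cdot(x'-x)|\le t$. The boundary points of each group thus lie in a box of the required volume. ∎

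*Proof of Theorems 1.2 and 1.3.* As $\theta$ decreases to $(K-1)/(K+1)$, the quantity $1/(1-\theta)$ decreases to $(K+1)/2$. So Theorem 1.3 follows from Lemma 8.2 and Theorem 2.4. Theorem 1.2 is the case $K=1$. A linear classifier with $J$ classes and a fixed tie-breaking order is a function of $\binom J2$ halfspaces. ∎

### 8.3 Optimality of the Exponents

The lower bound is the classical cap construction (see [MT95]), which we include for completeness.

**Proposition 8.3.** Let $\epsilon$ be small in terms of $K$. Learning $K$-dimensional convex sets under logconcave marginals, at weight $\alpha$ and with success probability $2/3$, requires $\Omega_K((\alpha\epsilon)^{-(K+1)/2})$ samples even when $\mathrm{opt}=0$. For $K=1$, the bound holds for a single halfspace.

*Proof.* Let the first $K$ coordinates be uniform on the unit ball, and let the others be independent Gaussians. The ball contains $N=\Theta(t^{-(K-1)/2})$ disjoint caps of height $t$, each of mass $q=\Theta(t^{(K+1)/2})$. For $K=1$, take $N=1$. Choose $t=\Theta(\alpha\epsilon)$ so that $4\alpha\epsilon<Nq\le\alpha$.

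Label a fixed set of mass $\alpha$ that contains all the caps. The target is the intersection of the halfspaces that cut off a uniformly random subset of the caps. With at most $1/(100q)$ samples, with probability at least $0.98$ half of the caps or more contain no sample. Flipping the labels of all unseen caps preserves their conditional law. So with conditional probability at least $1/2$, the hypothesis is wrong on mass at least $Nq/4>\alpha\epsilon$. ∎

## References

- **[BK26]** K. Balasubramanian, S. Kasiviswanathan. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.
- **[BKL26]** P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.
- **[BL76]** H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- **[BGVV14]** S. Brazitikos, A. Giannopoulos, P. Valettas, B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies*. AMS, 2014.
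- **[CE02]** D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.*, 2002.
- **[CG17]** D. Cordero-Erausquin, N. Gozlan. Transport proofs of weighted Poincaré inequalities for log-concave distributions. *Bernoulli*, 2017.
- **[CFP19]** T. Courtade, M. Fathi, A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.*, 2019.
- **[Dan15]** A. Daniely. A PTAS for agnostically learning halfspaces. COLT, 2015.
- **[DIKM26]** I. Diakonikolas, G. Iakovidis, D. Kane, M. Ma. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264.
- **[DKM26]** I. Diakonikolas, D. Kane, M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. FOCS, 2026. arXiv:2610.41961.
- **[Dud74]** R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
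- **[Eld13]** R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
- **[Fel10]** V. Feldman. Distribution-specific agnostic boosting. ICS, 2010.
- **[GHK+23]** P. Gopalan, L. Hu, M. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS, 2023.
- **[HW98]** M. Herbster, M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
- **[JLV20]** H. Jiang, Y. T. Lee, S. Vempala. A generalized central limit conjecture for convex bodies. *GAFA Seminar Notes*, 2020.
- **[KK09]** A. Kalai, V. Kanade. Potential-based agnostic boosting. NeurIPS, 2009.
- **[KKM13]** D. Kane, A. Klivans, R. Meka. Learning halfspaces under log-concave densities: polynomial approximations and moment matching. COLT, 2013.
- **[KL25]** B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *GAFA*, 2025.
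- **[KSS18]** P. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC, 2018.
- **[LV07]** L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- **[MT95]** E. Mammen, A. Tsybakov. Asymptotical minimax recovery of sets with smooth boundaries. *Ann. Statist.*, 1995.
- **[Mat95]** P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge, 1995.
- **[McC97]** R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.
- **[Pre87]** D. Preiss. Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities. *Ann. of Math.*, 1987.
- **[SZ26]** Song, Zhang. An $O(1)$ bound for the KLS constant. arXiv:2610.01447v2.
- **[Tro12]** J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
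- **[Zhe26]** Z. Zheng. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344.
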